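# STOCHASTIC SEARCH ON AN INTERVAL WITH A SPLINE ESTIMATOR OF THE MAXIMUM

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $f$ be a continuous real function on $[0,1]$ with maximum $M$, and let $\mathcal S=\{X_1,X_2,\dots\}$ be a stochastic process in $[0,1]$ at whose points $f$ is computed. The simplest estimate of $M$ after $n$ stages is the record $T_n=\max_{i\le n}f(X_i)$.

Barankin [1], working on a finite domain, showed that the record converges to $M$ when each point not yet excluded has conditional probability at least $c_k$ at stage $k$ and $\sum c_k$ diverges. The remaining probability may be spent on guesses. Because the record is monotone, its weak convergence (in probability) and strong convergence (almost sure) are equivalent. On the interval, the corresponding condition is

$$P\{X_k\in E\mid X_1,\dots,X_{k-1}\}\ge c_k|E|\quad\text{for all Borel }E,\qquad \sum c_k=\infty, \tag{1.1}$$

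and the same conclusions hold for every continuous $f$ (cf. [2]).

Barankin regards his results as covering continuous domains. He also names a second estimator, the maximum of a function extrapolated from the known values, and sets it aside. We take up that estimator, with splines as the extrapolation. Fix an integer $m\ge2$ and put

$$r=m-1,\qquad p=\frac{m}{m-1}.$$

Let $S_n$ be the natural spline of degree $2m-1$ that interpolates $f$ at the distinct points among $X_1,\dots,X_n$, its knots. It is of class $C^{2m-2}$ on the line, has degree at most $2m-1$ between knots, and has degree at most $r$ beyond the extreme knots. While there are at most $m$ knots, we use the interpolating polynomial. The estimator is

$$Y_n=\max_{[0,1]}S_n .$$

The case $m=2$ is the cubic spline, and $m=1$ would give back $T_n$. Extrapolation can be a real gain: if $m\ge3$ and $f$ is quadratic, then $Y_n=M$ as soon as there are three knots.

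We call $\mathcal S$ *regular* if there are constants $0<c\le1\le b<\infty$ such that, for all $k$ and all Borel $E$,

$$c|E|\le P\{X_k\in E\mid X_1,\dots,X_{k-1}\}\le b|E| . \tag{1.2}$$

Independent uniform drawing is regular. In general a regular process may adapt to the observed values in any way, provided that it favors its guesses by a bounded factor.

Our problem is *to determine exactly the functions $f$ for which the convergence results of [1] extend from $T_n$ to $Y_n$.* The answer involves the following integrals over $0\le x<y\le1$:

$$J(f)=\iint\frac{|f(y)-f(x)|^p}{(y-x)^2}\,dx\,dy,\qquad 
\eta(\lambda)=\lambda^p\iint_{|f(y)-f(x)|>\lambda(y-x)^r}(y-x)^{r-1}\,dx\,dy .$$

Finiteness of $J(f)$ defines the fractional Sobolev space $W^{1/p,p}$, which is $H^{1/2}$ in the cubic case. Fubini's theorem gives

$$J(f)=p\int_0^\infty\eta(\lambda)\,\frac{d\lambda}{\lambda}. \tag{1.3}$$

For continuous $f$ we shall prove three statements.

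* For any regular process, $Y_n\to M$ strongly if and only if $J(f)<\infty$. If $J(f)=\infty$, then $\limsup Y_n=+\infty$ almost surely.
* For any regular process, $Y_n\to M$ weakly if and only if $\eta(\lambda)\to0$ as $\lambda\to\infty$.
* Convergence in either sense holds for all processes satisfying (1.1) if and only if $f\in W^{r,\infty}$, that is, $f^{(r-1)}$ exists and is Lipschitz.

The same conditions characterize uniform convergence of $S_n$ to $f$.

For prescribed knots, the convergence of interpolating splines is a classical problem of Schoenberg, surveyed in [3]. Nord [4] found a continuous function for which cubic splines diverge. Zmatrakov [5] gave a condition on the meshes that is necessary for convergence throughout a Hölder class. Privalov [6] identified the Lipschitz condition as the one needed for cubic splines to converge on all meshes; we quote this from memory and do not use it. Bounds valid for all meshes in higher degrees rest on Shadrin's theorem [7]. Our third statement is largely a stochastic form of this theory.

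The first two statements are the main results. Error bounds for rough functions at scattered points, such as those of [9], carry a power of the mesh ratio, which is unbounded for random points. The spikes caused by close sample points have been studied for noisy data in [10]. Quantities like $\eta$ occur in the theory of function spaces [11]. We know of no earlier necessary and sufficient condition on an individual function for convergence at random knots, even for cubic splines and independent uniform draws.

Sufficiency is stated in Theorem 1, which closes section 2, and necessity in Theorem 2, which closes section 3. Section 4 gives examples, including one where convergence is weak but not strong.

We write $\|\cdot\|$ for the supremum norm on $[0,1]$, $f[\,\cdots]$ for divided differences, and $\Delta_h^l$ for forward differences. The letter $C$ denotes constants depending at most on $m,b,c$, while $C_f$ may also depend on $f$. Standard facts about splines and differences can be found in [12].

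## 2. SUFFICIENT CONDITIONS FOR CONVERGENCE OF $Y_n$ TO $M$

We begin with fixed knots $x_1<\dots<x_s$ in $[0,1]$, where $s>m$, and the natural spline $S$ interpolating $f$ there. Let $B_j$, $1\le j\le s-m$, be the B-spline of order $m$ with knots $x_j,\dots,x_{j+m}$, in the partition-of-unity normalization. Let $\kappa_j$ be the length of its support, so that $\int B_j=\kappa_j/m$. The inverse $(a_{ij})$ of the Gram matrix $(\int B_iB_j)$ satisfies

$$|a_{ij}|\le \frac{Cq^{|i-j|}}{\max(\kappa_i,\kappa_j)}, \tag{2.1}$$

where $C$ and $q<1$ depend only on $m$.

For the full B-spline basis on any knot sequence whose end knots have multiplicity $m$, this is a published result [8, Lemma 4.1]. It is credited there to Ciesielski and depends on [7]. To obtain our case, adjoin $m$-fold knots at $\pm L$. The $2m$ new B-splines have supports of length at least $L-1$. For old indices $i,j$, the new indices $k$ therefore contribute $O(1/L)$ to the identity $\sum_k a_{ik}\int B_kB_j=\delta_{ij}$. As $L\to\infty$, the old block of the enlarged inverse thus tends to the inverse of the old Gram matrix, and (2.1) follows.

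For $1\le i\le s-r$, put $d_i=f[x_i,\dots,x_{i+r}]$ and $I_i=[x_i,x_{i+r}]$. Extend the first of these intervals to $0$ and the last to $1$, so that they cover $[0,1]$. Since $S$ is natural, $S^{(m)}=\sum\alpha_iB_i$. Peano's formula for divided differences gives $\int S^{(m)}B_j=r!\,(d_{j+1}-d_j)$. Hence, by (2.1),

$$\int|\alpha_iB_i|\le C\sum_jq^{|i-j|}|d_j| .$$

Only the $B_k$ with $|k-i|<m$ are nonzero on $I_i$. By Rolle's theorem, $S^{(r)}=r!\,d_i$ somewhere in $I_i$. Therefore $|S^{(r)}|\le C\sum_jq^{|i-j|}|d_j|$ throughout $I_i$. Newton's formula with nodes $x_i,\dots,x_{i+r-1}$ now gives, for $x\in I_i$,

$$|S(x)-f(x_i)|\le\sum_{l=1}^{r-1}|f[x_i,\dots,x_{i+l}]|\,|I_i|^l+C|I_i|^r\sum_jq^{|i-j|}|d_j| . \tag{2.2}$$

This already settles the case $f\in W^{r,\infty}$. Under (1.1), an interval $E$ is missed for $n$ stages with probability at most $\prod_{k\le n}(1-c_k|E|)$, as in [1]. So the longest gap $\delta_n$ left in $[0,1]$ by the knots tends to $0$ almost surely, and $|I_i|\le m\delta_n$. If $f\in W^{r,\infty}$, its divided differences of orders at most $r$ are bounded, and (2.2) gives

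$$\|S_n-f\|\le C_f\,\delta_n\to0. \tag{2.3}$$

For rougher $f$ we express (2.2) through first differences. For an ordered tuple $y=(y_0,\dots,y_r)$ of distinct points, define

$$W(y)=\frac{|f(y_1)-f(y_0)|}{\prod_{k=1}^r\max(|y_k-y_0|,\,|y_1-y_0|)} .$$

Let $w_j$ be the largest value of $W$ over the orderings of $x_j,\dots,x_{j+r}$. We claim that

$$|f[x_j,\dots,x_{j+l}]|\le2^{l-1}w_j|I_j|^{r-l},\qquad1\le l\le r .$$

Indeed, by the recursion for divided differences, one can delete an extreme point from a set $A$ to get a set $A'$ with $|f[A]|\le2|f[A']|/\operatorname{diam}A$. Repeat until two points $y_0,y_1$ remain, and call the deleted points, in reverse order, $y_2,\dots,y_l$. The diameter of $\{y_0,\dots,y_k\}$ is at least the $k$-th factor in the denominator of $W$. Each of the $r-l$ unused points contributes a factor at most $|I_j|$. This proves the claim, and (2.2) becomes

$$|S(x)-f(x_i)|\le C|I_i|^r\sum_jq^{|i-j|}w_j,\qquad x\in I_i. \tag{2.4}$$

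Now let $\mathcal S$ be regular. We realize it by the familiar device of thinning. Take a Poisson process of unit intensity on $[0,1]\times[0,b]\times(0,\infty)$, and call its points $(\xi,v,\tau)$ *proposals*, with location $\xi$ and time $\tau$. After $k-1$ acceptances, let $g$ be the conditional density of $X_k$, with $c\le g\le b$, and accept the next proposal for which $v\le g(\xi)$. The accepted locations have the law of $\mathcal S$. Since $\int g=1$, the acceptance times $\sigma_n$ have independent standard exponential increments. Consequently,

$$n/2\le\sigma_n\le2n\quad\text{for all large }n,\text{ almost surely.} \tag{2.5}$$

Proposals with $v\le c$ are always accepted, and we call them *sure*. If $t\le\sigma_n\le4t$, the knots of $S_n$ include all sure proposals up to time $t$ and lie among the proposals up to time $4t$.

Let $N_t(I)$ count the sure proposals up to time $t$ located in $I$, and set

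$$R_t(x)=\sup_{I\ni x}\frac{t|I|}{1+N_t(I)},\qquad V_t=\max_y\,W(y)\Big(\frac{R_t(y_0)}{t}\Big)^r .$$

Here $I$ runs over subintervals of $[0,1]$, and $y$ over ordered $m$-tuples of locations of distinct proposals up to time $4t$. An empty maximum is $0$.

Suppose $t\le\sigma_n\le 4t$, and let $y_0$ be one of $x_j,\dots,x_{j+r}$. The smallest interval containing $I_i$ and $y_0$ holds at most $|i-j|+m$ knots. Hence $|I_i|\le(|i-j|+m+1)R_t(y_0)/t$. Inserting this in (2.4), we obtain for $n>m$

$$0\le Y_n-T_n\le CV_t,\qquad\|S_n-f\|\le CV_t+\omega(m\delta_n), \tag{2.6}$$

where $\omega$ is the modulus of continuity of $f$.

It remains to estimate $V_t$. Extend the sure proposals to a Poisson process on the whole line. Among those up to time $t$, the $k$-th to the right of a fixed $x$ is at distance $\Gamma_k/(ct)$, where $\Gamma_k$ is a sum of $k$ independent standard exponentials. Splitting $I$ at $x$ shows that $R_t(x)$ is stochastically dominated by the sum $R$ of two independent copies of $\sup_k\Gamma_k/(ck)$. All moments of $R$ are finite, because $P\{\Gamma_k>ku\}\le(2e^{-u/2})^k$.

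By Mecke's formula [13], the expected number of $m$-tuples of distinct Poisson points having a given property is the integral, against the product intensity, of the probability that the property holds after the tuple is added to the process. Adding points cannot increase $R_t$. Therefore

$$P\{V_t>\varepsilon\}\le(4bt)^m\,\mathbb E\,\big|\{y\in[0,1]^m:W(y)>\varepsilon t^rR^{-r}\}\big| .$$

Write $\{y_0,y_1\}=\{x,x+h\}$ and $|y_k-y_0|=hu_k$ for $2\le k\le r$. Put $U=\prod_{k=2}^r\max(u_k,1)$, so that $W=|\Delta_hf(x)|/(h^rU)$. The volume element is $h^{r-1}dx\,dh\,du$, and there are $2^r$ choices of order and sides. Thus

$$|\{W>\lambda\}|\le2^r\int_{(0,\infty)^{r-1}}(\lambda U)^{-p}\eta(\lambda U)\,du .$$

When $r=1$ there is no integration and $U=1$. Since $rp=m$, we arrive at

$$P\{V_t>\varepsilon\}\le C\varepsilon^{-p}\;\mathbb E\Big[R^m\int U^{-p}\,\eta\big(\varepsilon t^rUR^{-r}\big)\,du\Big]. \tag{2.7}$$

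Note that $\int U^{-p}du<\infty$, because $p>1$.

Suppose that $\eta(\lambda)\to0$. Then $\eta$ is bounded, since always $\eta(\lambda)\le\lambda^p$. By dominated convergence, the right side of (2.7) tends to $0$ as $t\to\infty$. Taking $t=n/2$ in (2.6) and using (2.5), we find that $\|S_n-f\|\to0$ in probability.

Suppose that $J(f)<\infty$. Since $\lambda^{-p}\eta(\lambda)$ is nonincreasing,

$$\eta(\lambda)\le2^m\eta(\lambda')\quad\text{for }2^{-r}\lambda\le\lambda'\le\lambda . \tag{2.8}$$

With (1.3), this gives $\sum_k\eta(a2^{kr})\le CJ(f)$ uniformly in $a>0$. So (2.7) is summable over $t=2^k$, and $V_{2^k}\to0$ almost surely. We then apply (2.6) with $t=2^k\le\sigma_n<2^{k+1}$.

As $|Y_n-M|\le\|S_n-f\|$, we have proved the following.

**THEOREM 1.** *Let $f$ be continuous on $[0,1]$ and $m\ge2$. Then $\|S_n-f\|\to0$ and $Y_n\to M$*

*(a) almost surely, if $\mathcal S$ is regular and $J(f)<\infty$;*

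*(b) in probability, if $\mathcal S$ is regular and $\eta(\lambda)\to0$ as $\lambda\to\infty$;*

*(c) almost surely, if $\mathcal S$ satisfies (1.1) and $f\in W^{r,\infty}$.*

## 3. NECESSARY CONDITIONS FOR CONVERGENCE OF $Y_n$ TO $M$

The estimator sees only upward excursions of the spline. Our first step shows that a large downward excursion forces a large upward one.

**(3.1)** *Let $z_1<\dots<z_{2m}$ have consecutive distances in $[1,4]$. Let $S$ be a $C^{2m-2}$ spline of degree $2m-1$ on $[z_1,z_{2m}]$ with these knots. If $S\le1$ and every $|S(z_k)|\le1$, then $|S|$ is bounded by a constant depending only on $m$.*

Suppose not. Translate a sequence of counterexamples so that $z_1=0$, divide each by its supremum norm, and pass to a limit of the knots and polynomial pieces. We get a spline $S\not\equiv0$ with $S\le0$ and every $S(z_k)=0$.

No piece of $S$ vanishes identically. If one did, an adjacent piece would be a multiple of $(x-z_k)^{2m-1}$ with a second zero. It would vanish too, and in turn so would all the pieces.

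Hence $S'$ takes a negative and then a positive value in each of the $2m-1$ intervals, and has at least $4m-3$ sign changes. Differentiating an absolutely continuous function loses at most one sign change, so $S^{(2m-1)}$ has at least $2m-1$. But it is a step function with $2m-1$ pieces. This contradiction proves (3.1).

Next, let $n\ge8m$ and $1\le i\le n-1$, and use the coordinate $u=nx-i$. The $i$-th *core* is the set $|u|\le1$. The $i$-th *window* is the part of $[0,1]$ where $|u|\le4m$. The right side of the window is *full* if all of $0\le u\le4m$ lies in $[0,1]$, and likewise for the left side. At least one side is full. The *guard cells* of a full side are its $2m-1$ intervals

$$2k\le|u|\le2k+1,\qquad1\le k\le2m-1.$$

A set of knots *isolates* a tuple $y=(y_0,\dots,y_r)$ of distinct points in the core if its members in the window are exactly $y_0,\dots,y_r$ and one point in each guard cell.

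**(3.2)** *There is $C_0\ge1$, depending only on $m$, with the following property. If the knots of a natural spline $S$ interpolating $f$ isolate $y$, then, whatever the knots outside the window,*

$$|f[y]|\le C_0\,n^r\max\Big(\|f\|,\ \max_{[0,1]}S\Big).$$

To prove this, work in the coordinate $u$ and normalize the maximum on the right to $1$. Below, "bounded" means bounded in terms of $m$. Let $P_-$ and $P_+$ be the pieces of $S$ immediately to the left and right of the tuple.

On a full side, apply (3.1) to the extreme point of $y$ together with the guard knots. It shows that the corresponding piece has bounded coefficients. On a side that is not full there are no further knots, so the piece has degree at most $r$. In either case $P_\pm^{(m)}$ has bounded coefficients.

For $|u|<2$ we have

$$S^{(m)}(u)=P_-^{(m)}(u)+\Lambda\big[(u-\cdot)_+^r\big],$$

where $\Lambda$ is a linear combination of evaluations at $y_0,\dots,y_r$. The polynomial $\Lambda[(u-\cdot)^r]=P_+^{(m)}(u)-P_-^{(m)}(u)$ has bounded coefficients. So $\Lambda$ is bounded on the monomials of degree at most $r$.

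Now $\Lambda$ takes the same value on $(u-\cdot)_+^r$ as on its interpolating polynomial at $y$. That polynomial has bounded coefficients by Newton's formula, since the divided differences of $(u-\cdot)_+^r$ of orders at most $r$ are bounded on the core. Thus $S^{(m)}$ is bounded for $|u|<2$. On a full side $S^{(r)}$ is bounded at $|u|=1$, and it is therefore bounded on the whole core. Since $r!\,f[y]$ is one of its values there, (3.2) follows on returning to the coordinate $x$.

Call a tuple $y\in[0,1]^m$ of distinct points *$(n,K)$-steep* if its diameter is at most $1/n$ and $|f[y]|>Kn^r$. Put

$$Z(n,K)=n^m\,\big|\{y:\ y\text{ is }(n,K)\text{-steep}\}\big| .$$

Define $Z_i$ in the same way, counting only tuples in the $i$-th core. Every steep tuple lies in some core, so $\sum_iZ_i\ge Z(n,K)$.

Let $\mathcal S$ be regular, realized as in section 2. Let $E_{n,i}$ be the event that the proposals up to time $2n$ in the $i$-th window are all sure, all have times in $(n/4,n/2]$, and isolate an $(n,K)$-steep tuple. The mean number of proposals in the window up to time $2n$ is at most $16mb$. The sure proposals with times in $(n/4,n/2]$ have spatial intensity $cn/4$, and fewer than $5m$ points are prescribed. Hence

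$$P(E_{n,i})\ge e^{-16mb}(c/4)^{5m}Z_i/m!\,.$$

Windows whose indices are congruent modulo $8m$ have disjoint interiors, so their events are independent. Choosing the best residue class, we find that $E_n=\bigcup_iE_{n,i}$ satisfies

$$P(E_n)\ge1-e^{-\theta Z(n,K)}, \tag{3.3}$$

with $\theta>0$ depending only on $m,b,c$. Moreover, by (3.2),

$$\text{if }K>C_0\|f\|,\ E_n\text{ occurs and }n/2\le\sigma_n\le2n,\text{ then }Y_n>K/C_0 . \tag{3.4}$$

Taking $K=C_0(\|f\|+1)$ and recalling (2.5), we draw a first conclusion.

**(3.5)** *If $P\{Y_n>M+1\}\to0$, then $Z(n,K)\to0$ for some $K>\|f\|$.*

Now suppose that $K>C_0\|f\|$ and $\sum_kZ(2^k,K)=\infty$, and let $n$ run through the powers of $2$. By (3.3), $\sum P(E_n)=\infty$. The event $E_n$ is contained in the event $E_n'$ that some $m$ proposals with times in $(n/4,n/2]$ form an $(n,K)$-steep tuple. The events $E_n'$ are independent, and

$$P(E_n')\le\min\{1,\,b^mZ(n,K)\}\le CP(E_n).$$

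Thus $P(E_n\cap E_{n'})\le CP(E_n)P(E_{n'})$ for $n\ne n'$. By the lemma of Kochen and Stone [14], this inequality and the divergence of the series give positive probability to the occurrence of infinitely many $E_n$.

List the proposals in order of time. The triples $(\xi_j,v_j,\tau_j-\tau_{j-1})$ are independent and identically distributed. Permuting the first $j$ of them does not affect $E_n$ once $n/4>\tau_j$. By the Hewitt–Savage zero-one law, infinitely many $E_n$ therefore occur almost surely. By (3.4), $\limsup Y_n\ge K/C_0$ almost surely. Letting $K$ increase, we draw a second conclusion.

**(3.6)** *Either $\limsup Y_n=+\infty$ almost surely, or $\sum_kZ(2^k,K)<\infty$ for some $K>\|f\|$.*

We must now pass from $Z$ to $\eta$. Let $\mu$ be the measure $h^{r-1}dx\,dh$. For $1\le l\le r$, on the region $x\ge0$, $h>0$, $x+lh\le1$, put

$$Q_l(x,h)=\frac{|\Delta_h^lf(x)|}{h^r},\qquad\eta_l(\lambda)=\lambda^p\mu\{Q_l>\lambda\}.$$

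Then $\eta_1=\eta$. Each $\eta_l$ is at most $\lambda^p$ and satisfies (2.8). We claim that for $K>\|f\|$,

$$\mu\{Q_r>(2r)^rKn^r\}\le Cn^{-m}Z(n,K). \tag{3.7}$$

Take $(x,h)$ in the set on the left. Since $|\Delta_h^rf|\le2^r\|f\|$, we have $rh<1/n$. Choose any distinct $z_1,\dots,z_r$ in $[x+h/3,x+2h/3]$, and let $P$ be the polynomial of degree less than $r$ interpolating $f$ there. We have $\Delta_h^rP=0$ and $f(v)-P(v)=f[v,z]\prod_k(v-z_k)$. Hence

$$|\Delta_h^rf(x)|\le2^r(rh)^r\max_{0\le j\le r}|f[x+jh,z]| .$$

So one of the tuples $(x+jh,z)$ is $(n,K)$-steep, with diameter less than $1/n$. Averaging over $z$ bounds the left side of (3.7) by

$$3^r\sum_{j=0}^r\iiint\mathbf 1\{(x+jh,z)\text{ is steep}\}\,dz\,dx\,\frac{dh}{h},$$

where $z$ ranges over $[x+h/3,x+2h/3]^r$. Substitute $v=x+jh$ for $x$. For fixed $v$ and $z$, the restriction $h/3\le|v-z_1|\le rh$ bounds the integral of $dh/h$ by $\log(3r)$. This proves (3.7).

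By (3.7) and (2.8), the conclusion of (3.5) implies $\eta_r(\lambda)\to0$. Likewise, the second alternative in (3.6) implies $\int_0^\infty\eta_r\,d\lambda/\lambda<\infty$. For cubic splines $\eta_r=\eta$, and nothing more is needed. For higher degrees we show that each of these two properties passes from $\eta_{l+1}$ to $\eta_l$, $1\le l<r$, by adapting the proof of Marchaud's inequality [12].

Because $z-1$ divides $(z+1)^l-2^l$, the difference $\Delta_{2h}^lf(x)-2^l\Delta_h^lf(x)$ is a fixed linear combination of $\Delta_h^{l+1}f(x+ih)$, $0\le i<l$. For $x\le1/2$ and $h\le1/(4r)$, it follows that

$$Q_l(x,h)\le2^{r-l}Q_l(x,2h)+G(x,h),\qquad G(x,h)=C\max_{0\le i<l}Q_{l+1}(x+ih,h).$$

Set $G=0$ for other $(x,h)$. Iterating until the step exceeds $1/(4r)$ gives, for $x\le1/2$,

$$Q_l(x,h)\le C\|f\|h^{l-r}+\sum_{j\ge0}2^{j(r-l)}G(x,2^jh). \tag{3.8}$$

The region $x>1/2$ is treated by replacing $f(x)$ with $f(1-x)$, which leaves $\eta_{l+1}$ unchanged.

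Since $r/p=r^2/(r+1)>r-l$, we can choose $\rho$ with $2^{r-l}<\rho<2^{r/p}$. If the sum in (3.8) exceeds $\lambda/2$, then $G(x,2^jh)>\lambda\rho^{-j}/C$ for some $j$. Replacing $h$ by $2^jh$ in $G$ multiplies the $\mu$-measure of a level set by $2^{-jr}$. We obtain

$$\eta_l(\lambda)\le C_f\,\lambda^{\,p-r/(r-l)}+C\sum_{j\ge0}\big(\rho^p2^{-r}\big)^j\,\eta_{l+1}\big(\lambda\rho^{-j}/C\big).$$

Here $p-r/(r-l)<0$ and $\rho^p2^{-r}<1$. If $\eta_{l+1}$ tends to $0$, it is bounded, and $\eta_l$ tends to $0$ by dominated convergence. If $\eta_{l+1}$ is integrable against $d\lambda/\lambda$, then so is $\eta_l$: integrate term by term over $\lambda\ge1$, and use $\eta_l\le\lambda^p$ for $\lambda<1$. Both properties therefore descend to $\eta$. In view of (1.3), this finishes the case of regular processes.

Finally, suppose that $f\notin W^{r,\infty}$. Then $Q_r$ is unbounded, since a bound on $Q_r$ would bound the $r$-th derivatives of all mollifications of $f$. Fix $K=C_0(\|f\|+1)$. For each $n\ge8m$, the proof of (3.7) supplies an $(n,K)$-steep tuple of diameter less than $1/n$. By continuity, some core contains $m$ disjoint intervals such that every choice of one point from each is steep. Take these intervals, and the guard cells of that core's window, as the *guesses for $n$*. There are fewer than $5m$ of them.

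Fix $0<c<1$. We define independent draws using a sequence $n_1<n_2<\cdots$. Assign the guesses for $n_k$ to consecutive stages ending with stage $n_k$. At such a stage, draw uniformly from the assigned guess with probability $1-c$, and uniformly from $[0,1]$ otherwise. At all other stages draw uniformly from $[0,1]$.

Choose $n_k\ge n_{k-1}+16m$, with $n_0=0$, so large that the suprema of the densities of the first $n_{k-1}$ draws have sum at most $n_k/(16m)$. The window for $n_k$ has length at most $8m/n_k$. Each draw preceding the guesses for $n_k$ thus enters it with probability at most $1/2$, and these probabilities have sum at most $8m+1/2$.

With probability at least $e^{-17m}(1-c)^{5m}$, all those draws miss the window and each guess receives its assigned draw. The knots then isolate a steep tuple, and (3.2) gives $Y_{n_k}>M+1$. We have established the converse of each part of Theorem 1.

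**THEOREM 2.** *Let $f$ be continuous on $[0,1]$ and $m\ge2$.*

*(a) If $\mathcal S$ is regular and $J(f)=\infty$, then $\limsup Y_n=+\infty$ almost surely.*

*(b) If $\mathcal S$ is regular and $\eta(\lambda)$ does not tend to $0$ as $\lambda\to\infty$, then $P\{Y_n>M+1\}$ does not tend to $0$.*

*(c) If $f\notin W^{r,\infty}$ and $0<c<1$, there is a process of independent draws, depending on $f$ and satisfying (1.1) with every $c_k=c$, for which $P\{Y_n>M+1\}$ does not tend to $0$.*

## 4. CONCERNING THE EXTENT OF THE FAILURE

The failure is not an artifact of the continuum. Let $Y_n^{(N)}$ be the maximum, over the finite domain $\{0,1/N,\dots,1\}$, of the spline through $n$ independent uniform draws from that domain. Couple these draws so that they converge to uniform draws from $[0,1]$ as $N\to\infty$. The spline depends continuously on distinct knots, so $Y_n^{(N)}\to Y_n$ almost surely, and

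$$\liminf_{N\to\infty}P\{Y_n^{(N)}>M+1\}\ge P\{Y_n>M+1\}.$$

Unless $\eta(\lambda)\to0$, therefore, no bound on these probabilities that tends to $0$ with $n$ can hold uniformly in $N$.

We now measure the failure on Hölder classes, for a regular process. In this section constants may also depend on the Hölder exponent and constant. Suppose that $|\Delta_hf|\le Ah^\beta$ with $0<\beta<1$, and put $\gamma=r/(r-\beta)>1$. If $\beta>1/p$, then $J(f)<\infty$. For every $\beta$, only steps $h<(A/\lambda)^{1/(r-\beta)}$ contribute to $\eta(\lambda)$, so

$$\eta(\lambda)\le\lambda^p(A/\lambda)^\gamma . \tag{4.1}$$

Substitution in (2.7), using $\int U^{-\gamma}du<\infty$, gives

$$P\{V_t>\varepsilon\}\le C\big(t^{1-\beta p}/\varepsilon\big)^\gamma . \tag{4.2}$$

By (2.5) and (2.6), $(Y_n-T_n)/n^{1-\beta p}$ is bounded in probability.

For examples we take the Weierstrass series

$$f(x)=\sum_{j\ge1}a_j2^{-\beta j}\cos(2\pi2^jx),\qquad0\le a_j\le1 . \tag{4.3}$$

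Splitting the sum where $2^jh$ passes $1$ shows that $|\Delta_hf|\le Ch^\beta$. If $a_j\to0$, it shows that $\Delta_hf=o(h^\beta)$ uniformly. For $1/4\le2^jh\le1/2$, the Fourier coefficient of $\Delta_h^lf$ at frequency $2^j$ has modulus at least $a_j2^{-\beta j}/2$. Since $f$ has period $1/2$,

$$\int_0^{1/2}|\Delta_h^lf(x)|\,dx\ge\tfrac14a_j2^{-\beta j}\qquad\big(\tfrac14\le2^jh\le\tfrac12\big). \tag{4.4}$$

First take $\beta=1/p$ and $a_j=j^{-1/p}$. Then $\gamma=p$, and (4.1) reads $\eta\le A^p$. For large $\lambda$ only small steps matter, and for these $A$ may be taken arbitrarily small. Hence $\eta(\lambda)\to0$. On the other hand, (4.4) with $l=1$ and Hölder's inequality give $J(f)\ge C^{-1}\sum a_j^p=\infty$. Theorems 1(b) and 2(a) both apply.

Next take every $a_j=1$. By (4.4) and the upper bound $Ch^\beta$, for each small step $h$ in the stated ranges we have $|\Delta_h^rf(x)|\ge h^\beta/C$ on a set of $x\in[0,1/2]$ of measure at least $1/C$. Choose $2^{-j}$ comparable to a sufficiently small fixed multiple of $\lambda^{-1/(r-\beta)}$. This gives $\mu\{Q_r>\lambda\}\ge\lambda^{-\gamma}/C$ for large $\lambda$. By (3.7), for large $n$ and all $K>\|f\|$,

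$$Z(n,K)\ge C^{-1}\big(n^{1-\beta p}/K\big)^\gamma .$$

If $\beta=1/p$, this excludes weak convergence, by (3.5). If $\beta<1/p$, take $K=C_0\delta n^{1-\beta p}$ in (3.3) and (3.4). We get

$$\liminf_{n\to\infty}P\{Y_n>\delta n^{1-\beta p}\}\ge1-\exp(-\delta^{-\gamma}/C),$$

and the right side tends to $1$ as $\delta\to0$. Recalling that $1/p=1-1/m$, we collect these facts.

**THEOREM 3.** *Let $\mathcal S$ be regular, $m\ge2$ and $0<\beta<1$.*

*(a) If $\beta>1-1/m$, then $Y_n\to M$ almost surely for every $f$ of Hölder exponent $\beta$.*

*(b) Let $\beta=1-1/m$. For the function (4.3) with $a_j=j^{-\beta}$, we have $Y_n\to M$ in probability, while $\limsup Y_n=+\infty$ almost surely. With $a_j=1$, even convergence in probability fails.*

*(c) Let $\beta<1-1/m$. Then $Y_n/n^{1-\beta p}$ is bounded in probability for every $f$ of Hölder exponent $\beta$. For the function (4.3) with $a_j=1$, it is also bounded away from zero in probability, so this order of divergence is exact.*

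These results concern one variable and natural splines of odd degree. We have not treated extrapolation on the planar lattice of [1, section 4].
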